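# Sketching the Support of a Probability Measure without a Reach Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to recover the homotopy type of the support of a probability measure on Euclidean space from independent samples. Giesen, Kühne and Laue did this with the α-flow complex, for supports of positive reach. We do it for every compact, locally contractible support. Given a scale α, a packing bound and a modulus for some retraction onto the support, our algorithm computes a Hasse diagram from the pairwise distances. Except with exponentially small probability, this diagram is homotopy equivalent to the support. Its size is linear in the number of α-balls needed to cover the support, and the running time is linear in the sample size. We also show that on such supports the flow complex can fail at every scale, and that no method can dispense with the modulus.

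## 1 Introduction

The task in this paper is to turn independent samples $x_1,\dots,x_n$ from a probability measure μ on $\mathbb R^d$ into a finite complex with the homotopy type of the support $K=\operatorname{supp}(\mu)$.

Giesen, Kühne and Laue [12, Theorem 4] proved the following. If $K$ is compact with reach $\rho>0$ and $0<\alpha<\rho$, then with probability tending to one the α-flow complex of the sample is homotopy equivalent to the small offsets of $K$, and hence to $K$. Positive reach excludes branch points, reentrant corners and rough sets. We replace it by a purely topological condition.

**Local contractibility.** A set is locally contractible if every neighborhood of each of its points contains a neighborhood of that point whose inclusion into the first is null-homotopic. Examples are sets of positive reach, semialgebraic sets, and all homeomorphic images of compact polyhedra and manifolds, however wildly embedded.

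The α-flow complex has the homotopy type of the union of the α-balls around the sample points [9]. For locally contractible sets this union can be wrong for every α (Observation 2). We therefore construct a different complex, the *α-sketch*. Each compact locally contractible $K$ has a modulus ω for which a relaxed reach $\rho_\omega(K)$ is positive, and we prove the following.

- For every $0<\alpha<\rho_\omega(K)$ the α-sketch is homotopy equivalent to $K$, with failure probability exponentially small in $n$ (Theorem 10). The underlying deterministic statement allows noise (Theorem 9).
- If ν balls of radius α cover $K$, then the sketch has size $O(\nu)$ and is computed in time $O(n\nu)$ (Theorem 13).
- No family of estimators that depends on a scale alone works for all locally contractible supports (Theorem 12).

The construction first attaches small cells until the complex agrees with $K$ below some dimension $m$. This leaves spurious $m$-cycles, and filling them carelessly creates spurious $(m+1)$-cycles. The main step computes, by local operations, a *basis* of small $m$-cycles. Filling exactly these finishes the sketch.

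**Related work.** Recovery from random samples goes back to Niyogi, Smale and Weinberger [22]. For positive reach, the tight sampling conditions for unions of balls are due to Attali et al. [1]. Čech and Vietoris–Rips complexes also recover sets of positive μ-reach, where μ is a number [2, 4, 17]. These sets are neighborhood retracts [17, Theorem 12], so our theorem covers them. Latschev's theorem on Vietoris–Rips complexes [21] has been extended to spaces with curvature bounded above [20] and very recently to spaces with centers [19]. Such spaces are again locally contractible. Under positive weak feature size, the homology and homotopy groups of small offsets are images of maps between two complexes [5, 6]. For arbitrary compact sets, shape invariants are obtained from infinite sequences of samples [7]. We know of no earlier efficient construction of a single complex with the correct homotopy type under local contractibility alone.

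The closest results in topology are those of Petersen [23] and West [27]. By the first, nearby spaces of bounded dimension with a common contractibility function are homotopy equivalent. So a dense sample determines the homotopy type in principle. By the second, some finite complex has this type. Our contribution is to obtain such a complex from the sample by local operations, and with linear size.

Several ideas are borrowed. Extension over skeleta is used as in [23], and the last cells are attached as in Wall's finiteness theory [26]. As an existence statement, Lemma 8 is a form of the vanishing theorem of controlled K-theory, see Quinn [24] and Ranicki and Yamasaki [25], who derive West's theorem from it. We give a direct proof that is also a local algorithm. It uses the standard difference construction of K-theory and a version of Kirby's torus trick [18], which Hastings [13] has also applied to banded matrices.

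## 2 Retractions

This section introduces the quantities that take over the role of the reach. Let $K\subset\mathbb R^d$ be compact and nonempty. We write $d_K$ for the distance function to $K$, $K_r=\{d_K\le r\}$ for the offsets, $B(x,r)$ for closed balls and $d_H$ for the Hausdorff distance.

**Modulus.** A modulus is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{t\to0}\omega(t)=\omega(0)=0$.

**ω-reach.** The ω-reach $\rho_\omega(K)$ is the supremum of all $\alpha\ge0$ for which there is a continuous map $\pi:K_\alpha\to K$ with
$$\|\pi(y)-y\|\le\omega(d_K(y))\quad\text{for all }y\in K_\alpha .$$
For $\omega(t)=t$, the nearest point projection shows that $\rho_\omega(K)$ is at least the reach [10]. A λ-Lipschitz retraction of a neighborhood gives positive ω-reach for $\omega(t)=(1+\lambda)t$. The algorithm never has access to π.

**Packing bound.** A set is *$t$-separated* if its pairwise distances exceed $t$. An integer $m\ge2$ is a packing bound for $K$ if, for every $t>0$, each $t$-separated subset of $K$ of diameter at most $9t$ has at most $m$ points. Comparing volumes shows that $19^d$ is always a packing bound. The least one depends only on the metric of $K$.

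The link with local contractibility is classical, see [14, Theorem A.7].

**Theorem 1. [Borsuk]** *A compact subset of $\mathbb R^d$ is a retract of some neighborhood if and only if it is locally contractible.* □

Given a retraction of $K_\alpha$ onto $K$, let $\omega(t)$ be its largest displacement on $K_{\min(t,\alpha)}$. This is a modulus. Hence $K$ is locally contractible if and only if $\rho_\omega(K)>0$ for some ω. Already for linear moduli the flow complex does not suffice.

**Observation 2.** *There is a compact $K\subset\mathbb R^2$, of positive ω-reach for a linear ω, with the following property. For every $\alpha>0$ and every finite $X\subset K$ with $d_H(X,K)\le\alpha/2$, the union of balls $X_\alpha$ is not homotopy equivalent to $K$.*

*Proof.* Let Γ be the polygonal arc through $(1,0)$, $(1.49,0)$, $(1.1,1)$, $(1.9,1)$, $(1.51,0)$, $(2,0)$. Let $K$ consist of the arc $\{0\}\cup\bigcup_{j\ge0}2^{-j}\Gamma$ and the isolated point $(-0.1,0)$.

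The arc length parametrization of this arc is bi-Lipschitz. For points in equal or consecutive pieces this follows by scaling. A point of the $j$-th piece and a point beyond the $(j+1)$-st have distance at least $2^{-j-1}$ and arc distance $O(2^{-j})$. Extending the inverse parametrization to a Lipschitz map from $\mathbb R^2$ to the parameter interval gives a Lipschitz retraction onto the arc. So $K$ has positive ω-reach for a linear ω.

We have $K_{\alpha/2}\subset X_\alpha\subset K_\alpha$. If $\alpha\ge0.2$, then $X_\alpha$ is connected. Otherwise choose $j\ge0$ with $0.1\le2^j\alpha\le0.2$. Then $X_\alpha$ contains the closed polygon through the four inner vertices of $2^{-j}\Gamma$. It misses the enclosed point $2^{-j}(1.5,0.75)$, whose distance to $K$ is $2^{-j}/4$. Thus $H_1(X_\alpha)\neq0$. But $K$ has two components, both contractible. □

## 3 Skeleton

We now build a complex that agrees with $K$ below dimension $m$. In Sections 3 to 5, $m$ is a packing bound for $K$, we have $0<\alpha<\rho_\omega(K)$, and $\pi:K_\alpha\to K$ is as in the definition of the ω-reach.

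**Scales.** Put $a=m(m+1)$ and $N=5a$. Going down from $r_N=\alpha/2$, fix positive numbers $r_0<\dots<r_N$, depending only on $m$, ω and α, such that
$$r_{i+1}\ge40\,r_i\quad\text{and}\quad r_{i+1}\ge20\,\omega(2r_i).\tag{1}$$
Thus π moves the points of $K_{2r_i}$ by at most $r_{i+1}/20$. Put $\varepsilon=r_0/8$. For $\omega(t)=\lambda t$ with $\lambda\ge1$ we take $r_{i+1}=40\lambda r_i$, so that $\alpha/\varepsilon=16(40\lambda)^N$.

**Sites.** Let $X$ be a finite set with $d_H(X,K)\le\varepsilon$. The sites are the points of a maximal $(r_0/2)$-separated subset $Z\subset X$. Then $d_H(Z,K)\le r_0$. Moving sites to nearest points of $K$ shows, for $t\ge r_0/2$, that
$$\text{a $t$-separated set of sites of diameter at most $4t$ has at most $m$ points.}\tag{2}$$

**Labels.** We use finite CW complexes $Y$ with vertex set $Z$ in which every cell has a site as its label. Each vertex is its own label. For $T\subset Y$ let $\operatorname{lab}(T)$ be the set of labels in the smallest subcomplex containing $T$. The *extent* of $T$ is the diameter of $\operatorname{lab}(T)$. Let $Y[z,r]$ be the largest subcomplex with all labels in $B(z,r)$.

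A set $T$ of extent at most $r$ lies in $Y[z,r]$ for each $z\in\operatorname{lab}(T)$. Subsets of $Y[z,r]$ have extent at most $2r$. So does a union of pairwise intersecting sets of extent at most $r$.

Define $f:Y\to\mathbb R^d$ as the identity on $Z$, and extend it over each cell by coning to the label of the cell. Then $f(y)\in\operatorname{conv}\operatorname{lab}(y)$. Put $\varphi=\pi\circ f$.

**Skeleton.** Let $Y_0=Z$. For $k=0,\dots,m-1$ we obtain $Y_{k+1}$ from $Y_k$ as follows. For each site $z$ consider
$$T_z=Y_k\big[z,r_{(k+1)^2}\big]\ \subset\ T_z'=Y_k\big[z,\tfrac12r_{(k+1)(k+2)}\big].$$
Attach finitely many $(k+1)$-cells with label $z$ to $T_z'$, in any way that makes $T_z$ null-homotopic in the union of $T'_z$ and these cells. The skeleton is $Y=Y_m$.

With $c=k(k+1)$, every point of $Y_k$ has extent at most $r_c$. Hence $f(Y_k)\subset K_{2r_c}$, and
$$\|\varphi(y)-z\|\le r_c+r_{c+1}/20\le r_{c+1}/10\quad\text{for }y\in Y_k,\ z\in\operatorname{lab}(y).\tag{3}$$

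**Lemma 3.** *Each step of the construction is possible. Whatever choices are made, the following hold for every site $z$.*

*(a) Let $k\le m$, $k(k+1)\le i\le N-k$ and $T=Y_k[z,r_i]$. The inclusion $T\subset Y_k[z,r_{i+k}]$ extends to the $k$-skeleton $T^+$ of the cone over $T$.*

*(b) Let $k<m$ and $\gamma:S^k\to Y_k$, and let $G:D^{k+1}\to K$ extend $\varphi\gamma$. Then γ extends to $\Gamma:D^{k+1}\to Y_{k+1}$ with $\operatorname{lab}(\Gamma(y))\subset B(G(y),2r_{(k+1)(k+2)})$ for all $y$.*

*(c) Let $k<l\le m$ and $(k+1)(k+2)\le i<N$. Every map $S^k\to Y_l[z,r_i]$ extends to a map $D^{k+1}\to Y_l[z,r_{i+1}/4]$.*

*Proof.* We use induction on $k$. Suppose that $Y_k$ has been built and that (c) holds in all degrees below $k$.

For (a), send the apex to $z$. For $j=0,\dots,k-1$, extend over the cones on the $j$-cells by (c) in degree $j$ with index $i+j$.

Next let $k<m$. By (a), the inclusion of $T_z$ extends to a map $T_z^+\to T_z'$. Compose the attaching maps of the $(k+1)$-cells of the cone with this map, and attach cells to $T_z'$ along the results. The inclusion of $T_z$ now extends over the whole cone. So the step from $Y_k$ to $Y_{k+1}$ is possible.

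For (b), put $c=k(k+1)$. Triangulate $D^{k+1}$ so that $G$ maps each simplex to a set of diameter at most $r_0$. Let $\Gamma=\gamma$ on $S^k$, and send every other vertex $y$ to a site within $r_0$ of $G(y)$. By (3), wherever Γ is defined so far, the labels of $\Gamma(y)$ are within $r_{c+1}/10$ of $G(y)$. So on each simplex the image of the part already defined has extent at most $r_{c+1}/5+r_0\le r_{c+1}/2$.

We extend Γ over the skeleta so that the boundary of each $j$-simplex has an image of extent at most $r_{c+j}$. This holds for $j=1$. If it holds for some $j\le k$, then (c) in degree $j-1$ extends Γ over each $j$-simplex not in $S^k$, with an image in $Y_k$ of extent at most $r_{c+j+1}/2$. The simplices in $S^k$ satisfy this bound already. The facets of a $(j+1)$-simplex meet pairwise, so the claim follows for $j+1$.

Since $c+k+1=(k+1)^2$, the boundary of each $(k+1)$-simplex is mapped into some $T_{z'}$. By construction, Γ extends over that simplex with extent at most $r_{(k+1)(k+2)}$. Comparing with a vertex of the simplex, we find that the labels of $\Gamma(y)$ are within $r_{(k+1)(k+2)}+r_{c+1}/10+r_0$ of $G(y)$. This proves (b).

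For (c), cellular approximation inside $Y_l[z,r_i]$ lets us assume that the given map γ has values in $Y_k[z,r_i]$. Extend $f\gamma$ to a map $g:D^{k+1}\to B(z,r_i)\subset K_{2r_i}$, and apply (b) to $G=\pi g$. All labels of the resulting extension are within $r_i+r_{i+1}/20+2r_i\le r_{i+1}/4$ of $z$. □

**Corollary 4.** *The map $\varphi:Y\to K$ is $m$-connected. In particular it is bijective on components and on fundamental groups, and its lift to universal covers induces isomorphisms on $H_j$ for $j<m$.*

*Proof.* Applying π to a short segment joins any point of $K$ to $\varphi(Z)$. Now let $k<m$ and $\gamma:S^k\to Y$, and let $G:D^{k+1}\to K$ extend $\varphi\gamma$. After a homotopy of this pair of maps, γ has values in $Y_k$. Take Γ from Lemma 3(b). By (3), $\|\varphi\Gamma-G\|\le r_{a+1}$ everywhere. Hence π applied to the straight line homotopy deforms $G$ into $\varphi\Gamma$ relative to $S^k$. This is $m$-connectivity. The remaining claims follow from $m\ge2$ and the relative Hurewicz theorem. □

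## 4 Local Cycle Bases

The $m$-cycles of $Y$ still have to be removed. We first describe them as the image of a local idempotent matrix, and then find a local basis for this image. Chains are cellular, with integer coefficients.

**Spread.** A *labelled set* is a finite set with a site assigned to each element. An integer matrix indexed by labelled sets has spread at most $b$ if its nonzero entries only join elements whose labels are at distance at most $b$. Spreads add under multiplication. The boundary operator ∂ of $Y$ has spread at most $r_a$.

**Lemma 5.** *(a) The identity of $K$ factors up to homotopy through a finite simplicial complex of dimension less than $m$.*

*(b) There is a homomorphism $s:C_{m-1}(Y)\to C_m(Y)$ of spread at most $r_{3a}$ with $\partial s\partial=\partial$ on $C_m(Y)$.*

*Proof.* Let $t=r_a$, and let $V$ be a maximal $t$-separated set of sites. Let $A$ be the complex of all nonempty subsets of $V$ of diameter at most $4t$. By (2), $\dim A<m$.

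The open $2t$-balls around $V$ cover $K$, and a subordinate partition of unity gives a map $K\to A$. The linear map $A\to\mathbb R^d$ has its image in $K_{5t}$. The composite moves points by at most $2t$. Applying π to the straight line homotopy proves (a).

For (b), label each simplex of $A$ by one of its vertices. Assign to every site a point of $V$ within distance $t$. For a cell $e$ of $Y$, the points assigned to $\operatorname{lab}(e)$ span a simplex of $A$. These simplices form an acyclic carrier. So the assignment extends to an augmentation preserving chain map $u:C_*(Y)\to C_*(A)$ of spread at most $2t$.

The complex $T^+$ in Lemma 3(a) is $(k-1)$-connected. Taking $k=m$, we obtain the following for $a\le i\le N-m-1$.

(∗) A reduced cycle of degree less than $m$ whose cells have labels in $B(z,10r_i)$ lies in $Y[z,r_{i+1}]$, and so bounds in $Y[z,r_{i+m+1}]$.

Define a chain map $v:C_*(A)\to C_*(Y)$ as the inclusion on vertices, and let $v(\tau)$ be a filling of $v(\partial\tau)$ given by (∗). In degree $j$ its spread is at most $r_{a+j(m+1)}\le r_{2a}$.

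Next define $s:C_j(Y)\to C_{j+1}(Y)$ for $j=0,\dots,m-1$, starting from $s=0$ in degree $-1$, by requiring
$$\partial s(e)=e-vu(e)-s(\partial e).$$
By induction the right side is a reduced cycle, and (∗) gives a solution of spread at most $r_{2a+(j+1)(m+1)}\le r_{3a}$. For an $m$-cell $e$ we have $u(e)=0$, because $\dim A<m$. Hence $\partial s\partial e=\partial e-v\partial u(e)=\partial e$. □

Consequently $P=1-s\partial$ is an idempotent of spread at most $r_{3a+1}$, and its image is the group of $m$-cycles. To find a local basis we need one result from algebra, see [3].

**Theorem 6. [Grothendieck; Bass, Heller and Swan]** *Let $\Lambda=\mathbb Z[t_1^{\pm1},\dots,t_j^{\pm1}]$. Every finitely generated projective Λ-module becomes free after adding a free module of finite rank.* □

**Positions.** Consider a cube $[0,L]^W$, with $L$ an integer and $W$ a finite set, in the maximum metric. We will give the indices of a matrix *positions* at integer points of the cube. The *width* of the matrix is defined like its spread, with positions in place of labels. For fixed $j\ge1$, the *depth* of a point of the $j$-skeleton is its distance to the $(j-1)$-skeleton. Two matrices *agree over* a region if they have the same indices positioned there, with the same positions and the same entries between them.

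**Lemma 7.** *Let $P$ be a finite idempotent integer matrix with positions in the $j$-skeleton and width at most β, a positive integer. Let $h=2^{j+1}\beta$ and $L>2h$. For a $j$-face σ let $\sigma^\circ$ be its set of points of depth greater than $h$. Then there is a finite idempotent integer matrix $Q_\sigma$, with positions in σ and width at most $h$, that agrees with $P$ over $\sigma^\circ$.*

*Proof.* Let $x_1,\dots,x_j$ be the free coordinates of σ. Put $c=h/2$, $I=[c,L-c]$ and $\ell=L-2c>2c$. The reflection $x\mapsto2c-x$ of the circle $\mathbb R/2\ell\mathbb Z$ fixes both endpoints of $I$.

*Step 1: wrapping around a torus.* We turn $x_1,\dots,x_j$ into circle coordinates one at a time, doubling the width each time. Let $E$ be the current idempotent, initially $P$, with width at most $w\le c/2$. Let $x_i$ be the next coordinate. Write $E_+=E$ and $E_-=1-E$, and let χ be the diagonal projection onto the indices with $x_i\in I$. On two copies $(e,+)$ and $(e,-)$ of the indices define
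$$E'=\begin{pmatrix}E_+\chi E_+&E_+\chi E_-\\E_-\chi E_+&E_-\chi E_-\end{pmatrix}.$$
This is idempotent because $E_+^2+E_-^2=1$. The rows and columns of $(e,\pm)$ vanish unless $x_i(e)$ is within $w$ of $I$, and we delete the indices for which it is not. Give $(e,+)$ the coordinate $x_i(e)$ and $(e,-)$ the coordinate $2c-x_i(e)$, both modulo $2\ell$. The other coordinates stay as they are.

The width of $E'$ is at most $2w$. This is clear except for the $i$-th coordinate in the off-diagonal blocks. There we use $E_\pm\chi E_\mp=-E_\pm(1-\chi)E_\mp$. If the $(e,e')$ entry of this matrix is nonzero, then there are two indices within $w$ of both $e$ and $e'$, one with $x_i\in I$ and one with $x_i\notin I$. So some endpoint of $I$ is within $w$ of both $x_i(e)$ and $x_i(e')$. The reflection fixes this endpoint, and the bound follows.

No index $(e,-)$ lands in the arc $h<x_i<L-h$. For indices in this arc, $E\chi E$ has the same entries as $E^2=E$. So $E'$ agrees with $E$ over the arc.

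After $j$ rounds the width is at most $c$. Every surviving index comes from a point of the $j$-skeleton with $0<x_1,\dots,x_j<L$, so its other coordinates are $0$ or $L$. As $c<L$, the matrix splits into blocks according to these other coordinates. Keep the block of σ. It is an idempotent over the torus $(\mathbb R/2\ell\mathbb Z)^j$ that agrees with $P$ over $\sigma^\circ$.

*Step 2: unwrapping and cutting off.* Lift the indices periodically to $\mathbb R^j\supset\sigma$, and copy each entry to the pairs of lifts at distance at most $c$. Since $4c<2\ell$, a ball of radius $2c$ contains at most one lift of any index. Hence the periodic matrix $\hat E$ obtained in this way is idempotent.

Periodic matrices of finite width are the same as finite matrices over Λ. Apply Theorem 6 to the image and the kernel of $\hat E$. This gives
$$\hat E\oplus\Delta=U\Delta'U^{-1},$$
where Δ and Δ′ are periodic diagonal 0/1 matrices, and $U$ and $U^{-1}$ are periodic of some finite width $w_0$. We position the added indices on $2\ell\mathbb Z^j$, which misses $\sigma^\circ$.

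Let $\chi_R$ be the diagonal projection onto the indices within distance $R$ of the center $o$ of σ, and put
$$Q_\sigma=U\Delta'\chi_RU^{-1}.$$
This is an idempotent of width at most $2w_0$. It is supported on the finitely many indices within $R+w_0$ of $o$, and we delete all others. Any entry with at least one index within $R-w_0$ of $o$ equals the corresponding entry of $\hat E\oplus\Delta$.

*Step 3: compressing.* Move all positions by the radial retraction, centered at $o$, onto the closure of $\sigma^\circ$. This retraction is 2-Lipschitz. So the nonzero entries just mentioned now join positions at distance at most $2c=h$. For large $R$, every other nonzero entry joins positions at distance at most $4Lw_0/(R-w_0)\le h$. Finally round all coordinates down. This preserves the integer bound $h$ and keeps points of the boundary of $\sigma^\circ$ on that boundary. For large $R$ the result agrees with $P$ over $\sigma^\circ$. □

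**Lemma 8.** *Let $P$ be an idempotent of spread at most $b$ on a labelled set $S$, where $b\ge r_0$. Then there are labelled sets $F,F'$ and homomorphisms $\Theta:\mathbb Z^{F'}\to\mathbb Z^S\oplus\mathbb Z^F$ and $\Psi:\mathbb Z^S\oplus\mathbb Z^F\to\mathbb Z^{F'}$, both of spread at most $40^ab$, with*
$$\Psi\Theta=1\quad\text{and}\quad\Theta\Psi=P\oplus1.$$

*Proof.* Call two idempotents *equivalent with spread $t$* if they are of the form ΘΨ and ΨΘ for matrices of spread at most $t$. Equivalences pass to direct sums. They can also be composed, and then their spreads add.

Put $\beta_m=1$, $\beta_{j-1}=9\cdot2^{j+1}\beta_j$ and $L=\beta_0+1=18^m2^{a/2}+1$. Let $W$ be a maximal $Lb$-separated set of sites. Position each index with label $z$ at the point $x(z)\in[0,L]^W$ given by
$$x_w(z)=\max\big\{0,\ \min\{L,\ 2L-\lfloor\|z-w\|/b\rfloor\}\big\}.$$
Then $P$ has width at most 1. Some coordinate of $x(z)$ equals $L$, and $x_w(z)>0$ implies $\|z-w\|<2Lb$. By (2), $x(z)$ lies in the $m$-skeleton.

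All later positions will lie in the union Ω of the smallest closed faces containing the points $x(z)$. From now on, an index at position $x\in\Omega$ is labelled by some $w$ with $x_w=L$. The coordinates that do not vanish identically on a face of Ω belong to sites at mutual distance at most $4Lb$. So two indices have labels within $4Lb$ of each other if their positions lie in a common face of Ω, or are at distance less than $L$.

Call an equivalence *elementary* if it has spread at most $4Lb$. Relabelling is an elementary equivalence between $P$ and an idempotent $P_m$ with the same entries. Moreover, suppose that an idempotent is block diagonal, with each block positioned in one face of Ω. Then it is elementarily equivalent to an identity matrix: the image of each block is free abelian, and we position a basis in the same face.

Now let $j\ge1$, and let $P_j$ have positions in the $j$-skeleton and width at most $\beta_j$. Put $h=2^{j+1}\beta_j$. Apply Lemma 7 to each $j$-face σ for which $\sigma^\circ$ contains an index. Let $Q$ be the direct sum of the matrices $Q_\sigma$. Identify the indices of $P_j$ and $Q$ over the sets $\sigma^\circ$, keep all other indices distinct, and extend both matrices by zero to the union.

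A point of the $j$-skeleton within $h$ of a point of σ of depth greater than $2h$ lies in $\sigma^\circ$. Therefore $P_j-Q$ vanishes in all rows and columns of depth greater than $2h$. The matrix
$$J=\begin{pmatrix}Q&1-Q\\1-Q&Q\end{pmatrix}$$
has width at most $h$. It satisfies $J^2=1$ and $J\,(Q\oplus(1-Q))\,J=1\oplus0$. Hence
$$J\,\big(P_j\oplus(1-Q)\big)\,J=(1\oplus0)+J\,\big((P_j-Q)\oplus0\big)\,J.$$
This idempotent has width at most $3h$, and the last term is supported on indices of depth at most $3h$. So the idempotent splits as $P_{j-1}\oplus\Delta$, where $P_{j-1}$ is its restriction to these indices and Δ is diagonal. Move each index of $P_{j-1}$, within its smallest face, to a nearest integer point of the $(j-1)$-skeleton. Then $P_{j-1}$ has width at most $9h=\beta_{j-1}$.

For identity matrices of suitable sizes we obtain three elementary equivalences
$$P_j\oplus1\ \sim\ P_j\oplus(1-Q)\ \sim\ P_{j-1}\oplus\Delta\ \sim\ P_{j-1}\oplus1.$$
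The outer two hold because $1-Q$ and Δ are block diagonal. The middle one is given by $(P_j\oplus(1-Q))J$ and $J$, whose widths after the move are at most $5h<L$.

Finally, $P_0$ is positioned at vertices and has width less than $L$. So it is block diagonal, and elementarily equivalent to an identity. Altogether $P\oplus1$ is equivalent to an identity with spread $4(3m+2)Lb\le144^m2^{a/2}b\le40^ab$. □

## 5 Topological Guarantees

We can now complete the sketch and prove that it has the homotopy type of $K$.

**α-sketch.** Apply Lemma 8 to $P=1-s\partial$ with $b=r_{3a+1}$. The resulting Θ and Ψ have spread at most $r_{4a+1}$. For each element of $F$, with label $z$, wedge an $m$-sphere labelled $z$ onto the vertex $z$ of $Y$. Call the result $Y'$. With $C_m(Y')=C_m(Y)\oplus\mathbb Z^F$ we have
$$\Theta\Psi=1-s\partial\quad\text{and}\quad\Psi\Theta=1.\tag{4}$$

Let $e\in F'$ have label $z$. The chain $\Theta(e)=(1-s\partial)\Theta(e)$ is a cycle, and it lies in $T=Y'[z,r_{4a+2}]$. The new spheres do not change the $(m-1)$-skeleton. So by Lemma 3(a), the inclusion $T\subset Y'[z,r_{4a+m+2}]$ factors through the $(m-1)$-connected complex $T^+$. By the Hurewicz theorem, $\Theta(e)$ is represented by a map $S^m\to Y'[z,r_{4a+m+2}]$. Attach an $(m+1)$-cell with label $z$ along such a map.

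Doing this for all $e\in F'$ gives the α-sketch Σ of $X$. Its top boundary operator is Θ. Since $m+4\le a$, every point of Σ has extent at most $r_{N-1}$. So $\varphi=\pi f$ is defined on Σ.

**Theorem 9.** *Let $K$ be compact with packing bound $m$, let $0<\alpha<\rho_\omega(K)$, and let $\varepsilon=\varepsilon(m,\omega,\alpha)$ be as in Section 3. If $X$ is finite and $d_H(X,K)\le\varepsilon$, then the α-sketch Σ of $X$ exists and $\varphi:\Sigma\to K$ is a homotopy equivalence.*

*Proof.* Existence has been shown above. As $m\ge2$, the cells added to $Y$ change neither components nor fundamental groups. So by Corollary 4, φ is bijective on both. Let $\tilde K\to K$ be the union of the universal covers of the components of $K$. Its pullback $\tilde\Sigma$ under φ is the corresponding cover of Σ. By Lemma 5(a), $K$ has the homotopy type of a CW complex [14, Proposition A.11]. By Whitehead's theorem it thus suffices to show that $H_j(\tilde\Sigma)\to H_j(\tilde K)$ is an isomorphism for all $j$.

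For $j<m$ this follows from Corollary 4, because the added spheres have zero boundary. For $j\ge m$ we have $H_j(\tilde K)=0$. Indeed, lifting the homotopy in Lemma 5(a) factors the identity of $\tilde K$, up to homotopy, through a complex of dimension less than $m$. It remains to show that $H_m(\tilde\Sigma)=H_{m+1}(\tilde\Sigma)=0$.

Pull $\tilde K$ back under π to a covering of $K_\alpha$. It is trivial over each ball $B(z,r_N)$ with $z\in Z$. For two sites at distance at most $r_N$, transport along the segment between them identifies their fibers. A matrix of spread at most $r_N$ therefore has a *lift*. The indices of the lift are pairs of an index and a point in the fiber over its label. An entry is copied when the two points correspond under transport, and is zero otherwise. Lifting respects sums and identities. It also respects products of two matrices of spread at most $r_{N-1}$, because the three labels in any term lie in one ball $B(z,r_N)$.

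For a cell with label $z$, the map $f$ sends the smallest subcomplex containing the cell into $B(z,r_{N-1})$. So the lifts of the cell correspond to the points of the fiber over $z$, and the boundary operators of $\tilde\Sigma$ are the lifts of those of Σ. From (4) we get
$$\tilde\Theta\tilde\Psi=1-\tilde s\tilde\partial\quad\text{and}\quad\tilde\Psi\tilde\Theta=1.$$
By the first identity, every $m$-cycle of $\tilde\Sigma$ is a boundary. By the second, there is no nonzero $(m+1)$-cycle. □

The main theorem now follows from a standard covering argument.

**Theorem 10.** *Let $x_1,x_2,\dots$ be drawn independently from a probability measure μ on $\mathbb R^d$ whose support $K$ is compact and locally contractible. Then $\rho_\omega(K)>0$ for some modulus ω. For every such ω, every packing bound $m$ and every $0<\alpha<\rho_\omega(K)$, the number $p=\inf_{x\in K}\mu(B(x,\varepsilon/4))$ is positive. With probability at least*
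$$1-p^{-1}e^{-np},$$
*the α-sketch of $\{x_1,\dots,x_{n'}\}$ exists and is homotopy equivalent to $K$ for all $n'\ge n$.*

*Proof.* The modulus exists by Theorem 1. Cover $K$ by finitely many balls of radius $\varepsilon/8$ centered in $K$. They have positive measure, and every $B(x,\varepsilon/4)$ with $x\in K$ contains one of them. So $p>0$.

The $(\varepsilon/4)$-balls around a maximal $(\varepsilon/2)$-separated subset of $K$ are disjoint, so there are at most $1/p$ of them. Each misses the first $n$ samples with probability at most $e^{-np}$. Almost surely all samples lie in $K$. If in addition no ball is missed, then $d_H(\{x_1,\dots,x_{n'}\},K)\le\varepsilon$ for all $n'\ge n$, and Theorem 9 applies. □

For $\omega(t)=t$ this includes the whole range $0<\alpha<\rho$ of [12, Theorem 4]. Once π and $m$ are given, the proofs work in any normed space. By the Kuratowski embedding, the theorem therefore also holds when the support is any compact metric absolute neighborhood retract with a finite packing bound.

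## 6 Choosing a good modulus

For a large class of supports one fixed modulus is enough. Call $K$ a *Hölder retract* if it has positive ω-reach for some $\omega(t)=\lambda t^\gamma$ with $\gamma>0$. This class contains every image of a compact polyhedron under a homeomorphism that is Hölder in both directions, for instance the Koch snowflake. To see this, extend the inverse homeomorphism to a Hölder map on $\mathbb R^d$. Then compose with a piecewise linear neighborhood retraction onto the polyhedron and with the homeomorphism.

A modulus that equals $1/\log(1/t)$ near zero serves all Hölder retracts. With $m=19^d$, only α is then left as a parameter. Under a standard mass condition α can be eliminated too.

**Corollary 11.** *For each $d$ there is an estimator without parameters that has the following property. Suppose that $\operatorname{supp}(\mu)\subset\mathbb R^d$ is a compact Hölder retract. Suppose also that, for some unknown $c,q>0$, we have $\mu(B(x,r))\ge cr^q$ for all $x\in\operatorname{supp}(\mu)$ and $r\le1$. Then almost surely the estimate is homotopy equivalent to $\operatorname{supp}(\mu)$ for all large $n$.*

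*Proof.* Use the sketch with $m=19^d$ and $r_i=\exp\big(-(\log n)^{1-(i+1)/(N+2)}\big)$, or a point if the construction fails. For large $n$ these scales satisfy (1) for the unknown Hölder modulus, and $\alpha=2r_N$ tends to zero. Moreover $p\ge n^{-o(1)}$. So the failure probabilities in Theorem 10 are summable, and the Borel–Cantelli lemma applies. □

For general locally contractible supports, a scale alone is not enough for any method. The proof uses the Borel hierarchy, in the spirit of Dembo and Peres [8].

**Theorem 12.** *For $\alpha>0$ and $n\ge1$ let $T_{\alpha,n}$ be a measurable rule that assigns a finite simplicial complex to $n$ points in the plane. Then there is a probability measure with compact, locally contractible support $K\subset\mathbb R^2$ such that, for arbitrarily small values of α, the probability that $T_{\alpha,n}(x_1,\dots,x_n)$ is homotopy equivalent to $K$ does not tend to one.*

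*Proof.* There is a $G_{\delta\sigma}$ set $A\subset[0,1]$ whose complement is not $G_{\delta\sigma}$ [16, Theorem 22.4]. We can write $A$ as a *disjoint* union of $G_\delta$ sets $G_1,G_2,\dots$. Indeed, making a countable union of $G_\delta$ sets disjoint produces intersections of $G_\delta$ sets with $F_\sigma$ sets, and every $F_\sigma$ set is a countable disjoint union of differences of closed sets. Write $G_j=\bigcap_{k\ge1}U_{jk}$ with decreasing open sets. Choose continuous functions $g_{jk}:[0,1]\to[0,1]$ that are positive exactly on $U_{jk}$.

Let $O_j$ be the circle of radius $2^{-j}/10$ that touches the segment $[0,1]\times\{0\}$ from above at $(2^{-j},0)$. These circles are disjoint. Parametrize $O_j$ by $[0,1]$, starting at the point of contact. Let $\eta_{jk}$ be the uniform distribution on the arc with parameters in $[1-2^{1-k},1-2^{-k}]$, and let η be the uniform distribution on the segment. Let $\mu_t$ be the normalization of
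$$\eta+\sum_{j,k\ge1}2^{-j-k}g_{jk}(t)\,\eta_{jk}.$$
This measure depends continuously on $t$ in total variation.

The support of $\mu_t$ contains all of $O_j$ if $t\in G_j$, and only a proper initial arc of $O_j$ otherwise. So it contains at most one full circle. The proper arcs can be retracted to the segment simultaneously, because their diameters tend to zero. Hence the support is locally contractible, and it is contractible exactly when $t\notin A$.

Let $q_{l,n}(t)$ be the probability under $\mu_t$ that $T_{1/l,n}$ returns a contractible complex. This is continuous in $t$. Suppose that no $\mu_t$ has the property claimed in the theorem. Then for each $t$ and all large $l$, the limit of $q_{l,n}(t)$ in $n$ is 1 if $t\notin A$ and 0 if $t\in A$. Hence
$$[0,1]\setminus A=\bigcup_{l_0}\ \bigcap_{l\ge l_0}\ \bigcap_{n_0}\ \bigcup_{n\ge n_0}\{q_{l,n}>1/2\}.$$
The right side is a $G_{\delta\sigma}$ set, a contradiction. □

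## 7 Implementation

It remains to make the choices in Sections 3 to 5 effective. Comparing a distance with a threshold counts as one operation.

**Representation.** We store each complex as a finite simplicial set. A cell is an iterated barycentric subdivision of a simplex, glued in by a simplicial map on its boundary. By simplicial approximation [15], homotopy classes of maps between finite simplicial sets have simplicial representatives after enough subdivisions of the domain. The same holds for null-homotopies of simplicial maps. Replacing attaching maps by homotopic ones, within the prescribed subcomplexes, preserves the properties that we required. Boundary matrices are obtained by counting simplices with signs.

**Output.** The normal subdivision of a simplicial set realizes a regular CW complex of the same homotopy type [11, Section 4.6]. We output the Hasse diagram of the face poset of this subdivision of Σ. The order complex of that poset is homotopy equivalent to Σ.

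**Theorem 13.** *In the setting of Theorem 9, let $X$ have $n$ points and let $K$ be covered by ν balls of radius α. The α-sketch can be computed from the pairwise distances in $X$ with at most $Cn\nu$ operations. Its Hasse diagram and the order complex have size at most $C\nu$. The constant $C$ depends only on $m$ and $\alpha/\varepsilon$. For $\omega(t)=\lambda t$ it depends only on $m$ and λ.*

*Proof.* Call a quantity *bounded* if it is bounded in terms of $m$ and $\alpha/\varepsilon$. Iterating (2) shows that a set of diameter at most $2^qr_0$, with $q\ge1$, contains at most $m^q$ sites. So $|Z|/\nu$ is bounded. Greedy selection of $Z$, $V$ and $W$, and listing all pairs of nearby sites, take $O(n|Z|)$ operations.

The rest of the construction consists of a bounded number of rounds. Besides operations on sparse matrices, each round solves independent problems of one of the following kinds.

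1. Given $T_z\subset T'_z$, find attaching maps and a null-homotopy as in Section 3.
2. Given a cycle in a local subcomplex, find a filling as in Lemma 5, or a representing sphere as in Section 5.
3. Given the positions and entries of $P_j$ over $\sigma^\circ$, find $Q_\sigma$ as in Lemma 7.
4. Given an idempotent block, find a basis of its image.

In each case a solution is a finite object that can be verified from the stated input, and we have proved that one exists. We enumerate the candidates in a fixed order and take the first solution.

Suppose that before some round each site labels boundedly many cells and indices, each cell has a description of bounded length, and all matrix entries are bounded. This holds for $Y_0$. Each problem involves only labels within $O(\alpha)$ of one site, so its input is a combinatorial object of bounded size. There are only finitely many such objects. Hence the time and the output size of the search are bounded over all those for which a solution exists. New cells and indices receive labels within $O(\alpha)$ of the same site. So the supposition holds again after the round, with larger bounds.

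Each round therefore takes $O(|Z|)$ operations, and Σ has $O(|Z|)$ nondegenerate simplices. Since $\dim\Sigma\le m+1$, the final subdivisions cost only a bounded factor. □

Linear growth in ν cannot be avoided, as ν points far from each other show. On inputs that violate the hypothesis of Theorem 9 a search may not succeed. It can be cut off at the bound from the proof.

## 8 Conclusions

Positive reach is not needed for sketching the support of a probability measure. Local contractibility suffices, and the sketch can be built by local operations with size linear in a covering number of the support. In this generality the flow complex has to be replaced, and some knowledge of a modulus is unavoidable.

The result is theoretical. On sets of positive reach our sampling condition is far more demanding than that of [1]. The constant $C$ comes from exhaustive searches, and we have not estimated it. Whether the construction can be made practical remains open.
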